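\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\Bdg}{\mathit{Bdg}}
\newcommand{\Pay}{\mathit{Pay}}
\newcommand{\ut}{\mathit{ut}}
\newcommand{\paid}{\mathit{paid}}
\newcommand{\isset}{\mathit{set}}
\newcommand{\can}[1]{\langle\![\mathsf{#1}]\!\rangle}
\newcommand{\must}[1]{[\!\langle\mathsf{#1}\rangle\!]}

\title{Verification of Diffusion Auctions:\\ A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellers in a diffusion auction pay buyers to bring in their friends. Galimullin, Mittelmann, and Perrussel designed a logic for what coalitions of such sellers can achieve. They showed that its model checking problem is PSPACE-complete on finite mechanisms whose auction rules are computable in polynomial space.

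We give a simpler proof of this theorem. For the lower bound, one seller in a first-price auction hands out coins to her neighbours, and the social network never changes. Giving each buyer one more friend extends the argument to arbitrary auction rules. The same construction yields the lower bound in their theorem that strategy existence is NP-complete for rules computable in polynomial time. We prove the matching upper bound with numbers written in binary.
\end{abstract}

\section{Introduction}

A seller rarely knows everyone who would like to buy her item, and the buyers she does know have little reason to recruit their own competitors. \emph{Diffusion auctions} address this by rewarding buyers who pass an invitation on through a social network \citep{li17}. When several sellers share the network, deciding whom to reward becomes a game between them.

\citet{gmp26} introduced two logics for this game. The logic $\mathcal{L}^n$ describes the effects of given actions of $n$ sellers. Its extension $\mathcal{SL}^n$ quantifies over the actions of coalitions, in the manner of Coalition Logic \citep{pauly02}. Their Theorem~5 states that model checking $\mathcal{SL}^n$ is PSPACE-complete for finite mechanisms whose allocation, payment, and utility functions are computable in polynomial space.

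Their lower bound encodes a quantified Boolean formula (QBF) with $k$ variables in a network of $4k$ buyers arranged in two layers. A truth value is recorded by creating a link from the seller to the outer layer. After each move, a guard inspects all $k$ variables, checking that those quantified so far have exactly one value and that the others have none.

\paragraph{Contribution}
We reprove the theorem without the outer layer and without the global guards. First, a payment already leaves a record in the buyer's budget, so no diffusion is needed to remember a choice. Second, a seller pays at most one buyer per move. If a move has given the next variable a value, then it has done nothing else, and there is nothing more to check. The reduction thus needs only a star with $2k$ buyers and two atoms per guard, and its correctness is a short induction (Theorem~\ref{thm:main}).

The original reduction works for arbitrary auction rules, and Corollary~\ref{cor:rules} recovers this as well. Dropping the quantifiers gives NP-hardness of strategy existence (Theorem~\ref{thm:np}), originally obtained from a separate network with five layers of buyers. The only results we assume are that deciding the truth of a closed prenex QBF is PSPACE-hard \citep{sm73} and that propositional satisfiability is NP-hard \citep{cook71}.

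\section{Diffusion Auctions With Several Sellers}

We recall the framework of \citet{gmp26}. Fix $n\geqslant 1$, a set $\mathsf{S}=\{\sigma_1,\dots,\sigma_n\}$ of seller names, and a disjoint, countably infinite set $\mathsf{B}$ of buyer names.

\begin{definition}
The formulas of $\mathcal{SL}^n$ are
\[
\varphi ::= \alpha \mid \heartsuit\gamma \mid z_1\ut_{\gamma_1}+\dots+z_m\ut_{\gamma_m}\geqslant z \mid \lnot\varphi \mid (\varphi\land\varphi) \mid \square\varphi \mid [\overline{\sigma}:\overline{\beta}]\varphi \mid \can{C}\varphi .
\]
Here $\alpha$ is a name, each of $\gamma,\gamma_1,\dots,\gamma_m$ is a name or the symbol $\bullet$, the numbers $z,z_1,\dots,z_m$ are integers, and $\mathsf{C}\subseteq\mathsf{S}$. The \emph{action} $\overline{\sigma}:\overline{\beta}$ assigns to each $\sigma_i$ a \emph{choice} $\beta_i\in\mathsf{B}\cup\{\bullet\}$. We put $\Diamond\varphi:=\lnot\square\lnot\varphi$ and $\must{C}\varphi:=\lnot\can{C}\lnot\varphi$. The fragment without coalition modalities is $\mathcal{L}^n$.
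\end{definition}

\begin{definition}
A \emph{market network} consists of
\begin{itemize}
\item a set $\Agt$ of agents, split into sellers $S=\{s_1,\dots,s_n\}$ and a non-empty set $B$ of buyers;
\item a symmetric, irreflexive friendship relation on $\Agt$ in which no two sellers are friends;
\item non-negative rational budgets $\Bdg(a)$, valuations $V(b)\leqslant\Bdg(b)$, and incentives $I(b,s)$, for $a\in\Agt$, $b\in B$, and $s\in S$;
\item a naming function $N$ that sends $\sigma_i$ to $s_i$ and maps $\mathsf{B}$ onto $B$.
\end{itemize}
\emph{Auction rules} determine, for each market network, an allocation $P:\Agt\to\{0,1\}$, payments $\Pay:B\to\mathbb{Q}_{\geqslant0}$, and utilities $U:\Agt\to\mathbb{Q}_{\geqslant0}$. A \emph{mechanism} is a market network together with rules.
\end{definition}

We call rules \emph{first-price} if they are computable in polynomial time and every buyer $b$ has utility $U(b)=\Bdg(b)-V(b)P(b)$. The SMF auction, which is the running example of \citet[Definition~3]{gmp26}, is of this kind.

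\begin{definition}
Seller $s_i$ \emph{skips} if $\beta_i=\bullet$. Otherwise she \emph{offers} $I(b,s_i)$ to the buyer $b=N(\beta_i)$. Her choice is \emph{feasible} if she skips, or if $b$ is her friend and $I(b,s_i)\leqslant\Bdg(s_i)$. An action is feasible if all its choices are.

A feasible action turns a mechanism $M$ into a \emph{successor} $M^{\overline{\sigma}:\overline{\beta}}$. Each buyer with an offer accepts the highest one, with ties broken by the order of seller names.\footnote{Definition~4 of \citet{gmp26} can also be read as comparing an offer with the incentives of all sellers, including those who made no offer to that buyer. Our proofs hold under both readings.} If $b$ accepts the offer of $s$, then $I(b,s)$ moves from the budget of $s$ to that of $b$, and all buyers who are friends of $b$ become friends of $s$. The rules stay the same and are now applied to the new network.
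\end{definition}

\begin{definition}\label{def:sem}
For an agent $a$, let $\gamma^a$ be $a$ if $\gamma=\bullet$, and $N(\gamma)$ otherwise. Boolean connectives have their usual meaning, and
\begin{alignat*}{2}
&M,a\models\alpha &\quad&\text{iff } N(\alpha)=a,\\
&M,a\models\heartsuit\gamma &&\text{iff } P(\gamma^a)=1,\\
&M,a\models\textstyle\sum_j z_j\ut_{\gamma_j}\geqslant z &&\text{iff } \textstyle\sum_j z_jU(\gamma_j^a)\geqslant z,\\
&M,a\models\square\varphi &&\text{iff } M,a'\models\varphi \text{ for all friends } a' \text{ of } a,\\
&M,a\models[\overline{\sigma}:\overline{\beta}]\varphi &&\text{iff the action is infeasible or } M^{\overline{\sigma}:\overline{\beta}},a\models\varphi.
\end{alignat*}
Finally, $M,a\models\can{C}\varphi$ iff the sellers named in $\mathsf{C}$ have feasible choices such that, for all feasible choices of the other sellers, $\varphi$ holds at $a$ in the resulting successor.
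\end{definition}

In particular, $\can{S}\varphi$ says that $\varphi$ holds in \emph{some} successor, and $\must{S}\varphi$ says that it holds in \emph{every} successor.

\section{Verifying Sellers' Strategies}

In the decision problems below, the rules are fixed algorithms, whose output counts towards their time or space bound. The input contains a finite network and a formula, with numbers in binary. It lists $N$ on the names in the formula and on at least one name of each agent. We write $|M|$ for the length of the description of the network.

\begin{proposition}\label{prop:size}
All mechanisms reachable from a finite $M$ by feasible actions have size polynomial in $|M|$.
\end{proposition}

\begin{proof}
Only friendships and budgets change, and there are at most $|\Agt|^2$ friendships. Let $D$ be the product of the denominators in $M$. Money is only transferred, so every budget remains an integer multiple of $1/D$ between $0$ and the sum of the initial budgets.
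\end{proof}

\subsection{Model Checking}

The \emph{model checking problem} asks, given $M$, $a$, and $\varphi$, whether $M,a\models\varphi$.

\begin{theorem}[{\citealp[Theorem~5]{gmp26}}]\label{thm:main}
For every $n\geqslant1$, model checking $\mathcal{SL}^n$ on finite mechanisms with rules computable in polynomial space is PSPACE-complete. More precisely, it is in PSPACE for all such rules, and it is PSPACE-hard already for first-price rules.
\end{theorem}

\begin{proof}
\emph{Membership.} Evaluate Definition~\ref{def:sem} recursively, reusing space between calls. Every buyer has a name, and a choice matters only through the buyer it names. Hence the quantifiers over choices are loops over tuples of at most $n$ elements of $B\cup\{\bullet\}$. The recursion has depth at most $|\varphi|$. Each call stores a subformula, an agent, its loop variables, and one mechanism, which has polynomial size by Proposition~\ref{prop:size}. Atoms are evaluated in polynomial space by running the rules. So the total space is polynomial.

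\smallskip
\emph{Hardness.} Let $\Psi=Q_1p_1\dots Q_kp_k\,\psi(p_1,\dots,p_k)$ be a closed QBF with $k\geqslant1$. The buyers of $M$ are the $2k$ literals $p_i$ and $\lnot p_i$, and literal $\ell$ has the name $\beta_\ell$. Seller $s_1$ has a budget of $k$ coins and is a friend of every buyer, and $I(\ell,s_1)=1$ for all $\ell$. There are no other friendships. All other budgets and incentives, and all valuations, are $0$.

The other sellers can only skip, so an action either does nothing or moves one coin from $s_1$ to one buyer. Under first-price rules each buyer's utility equals her budget. Thus the atom
\[
\paid(\ell):=(\ut_{\beta_\ell}\geqslant1)
\]
says that $\ell$ has been paid. Put $\isset_i:=\paid(p_i)\lor\paid(\lnot p_i)$, and define
\[
\varphi_k:=\psi(\paid(p_1),\dots,\paid(p_k)),\qquad
\varphi_{i-1}:=
\begin{cases}
\can{S}(\isset_i\land\varphi_i) &\text{if } Q_i=\exists,\\
\must{S}(\isset_i\to\varphi_i) &\text{if } Q_i=\forall.
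\end{cases}
\]
Both $M$ and $\varphi_0$ can be built in polynomial time.

View an assignment to $p_1,\dots,p_i$ as a set $T$ of $i$ literals, and let $M_T$ result from $M$ by paying each member of $T$ once. We show by downward induction on $i$ that, for all such $T$,
\begin{equation}\label{eq:claim}
M_T,s_1\models\varphi_i
\quad\text{iff}\quad
Q_{i+1}p_{i+1}\dots Q_kp_k\,\psi \text{ is true under } T.
\end{equation}
For $i=k$, this holds because $\paid(p_j)$ is true exactly when $p_j\in T$.

Assume \eqref{eq:claim} for some $i\geqslant1$, and let $T$ be an assignment to $p_1,\dots,p_{i-1}$. In $M_T$, neither $p_i$ nor $\lnot p_i$ has been paid, and $s_1$ has a coin left. An action pays at most one buyer, so the successors of $M_T$ in which $\isset_i$ holds at $s_1$ are exactly
\[
M_{T\cup\{p_i\}}\quad\text{and}\quad M_{T\cup\{\lnot p_i\}}.
\]
Therefore $\varphi_{i-1}$ says that $\varphi_i$ holds in at least one of these two if $Q_i=\exists$, and in both if $Q_i=\forall$. By the induction hypothesis, this is the truth condition of $Q_ip_i\dots Q_kp_k\,\psi$ under $T$.

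For $i=0$, \eqref{eq:claim} states that $M,s_1\models\varphi_0$ iff $\Psi$ is true.
\end{proof}

\begin{example}
For $\Psi=\forall p_1\exists p_2\,(p_1\leftrightarrow p_2)$, the formula $\varphi_0$ is
\[
\must{S}\Bigl(\isset_1\to\can{S}\bigl(\isset_2\land(\paid(p_1)\leftrightarrow\paid(p_2))\bigr)\Bigr).
\]
Figure~\ref{fig:star} shows the mechanism before and after $s_1$ pays $\lnot p_1$. She can now satisfy the inner formula by paying $\lnot p_2$. She could instead try to overturn the first choice by paying $p_1$, but this uses up her move and leaves $\isset_2$ false.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[agent/.style={circle,fill=black,inner sep=0pt,minimum size=4pt},font=\small]
\node[agent,label=above:{$s_1:2$}] (s) at (0,1.3) {};
\node[agent,label=below:{$p_1:0$}] (a) at (-2.25,0) {};
\node[agent,label=below:{$\lnot p_1:0$}] (b) at (-0.75,0) {};
\node[agent,label=below:{$p_2:0$}] (c) at (0.75,0) {};
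\node[agent,label=below:{$\lnot p_2:0$}] (d) at (2.25,0) {};
\draw[thick] (s)--(a) (s)--(b) (s)--(c) (s)--(d);
\begin{scope}[xshift=7cm]
\node[agent,label=above:{$s_1:1$}] (t) at (0,1.3) {};
\node[agent,label=below:{$p_1:0$}] (e) at (-2.25,0) {};
\node[agent,label=below:{$\lnot p_1:1$}] (f) at (-0.75,0) {};
\node[agent,label=below:{$p_2:0$}] (g) at (0.75,0) {};
\node[agent,label=below:{$\lnot p_2:0$}] (h) at (2.25,0) {};
\draw[thick] (t)--(e) (t)--(f) (t)--(g) (t)--(h);
\end{scope}
\end{tikzpicture}
\caption{The star $M$ and, on the right, its successor $M_{\{\lnot p_1\}}$. The numbers are budgets.}
\label{fig:star}
\end{figure}

First-price rules were used only to tell who has been paid. If the utilities do not reveal this, a friend can serve as a witness, as in the network of \citet{gmp26}.

\begin{corollary}\label{cor:rules}
For every $n\geqslant1$ and every choice of rules, model checking $\mathcal{SL}^n$ on finite mechanisms is PSPACE-hard.
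\end{corollary}

\begin{proof}
For each literal $\ell$, add a buyer $\ell'$ named $\beta'_\ell$, whose only friend is $\ell$ and whose budget, valuation, and incentives are $0$. Redefine $\paid(\ell):=\Diamond\beta'_\ell$. Buyer $\ell'$ becomes a friend of $s_1$ exactly when $\ell$ is paid, and a later offer to $\ell'$ changes nothing. So $\paid(\ell)$ keeps its meaning at $s_1$, and the proof of \eqref{eq:claim} applies word for word.
\end{proof}

\subsection{Strategy Existence}

\begin{definition}
The \emph{strategy existence problem} asks, given a finite mechanism $M$ and a goal $\varphi\in\mathcal{L}^n$, whether some finite sequence of feasible actions leads from $M$ to a mechanism in which $\varphi$ holds at every seller.
\end{definition}

\begin{theorem}[{\citealp[Theorem~2]{gmp26}}]\label{thm:np}
For every $n\geqslant1$ and every choice of rules computable in polynomial time, strategy existence is NP-complete.
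\end{theorem}

\begin{proof}
Given a propositional formula $\psi(p_1,\dots,p_k)$, take the mechanism of Corollary~\ref{cor:rules} and the goal $\sigma_1\to\psi(\paid(p_1),\dots,\paid(p_k))$. If an assignment satisfies $\psi$, then $s_1$ reaches the goal by paying its true variables one by one. Conversely, once the goal is reached, the truth values of the formulas $\paid(p_i)$ at $s_1$ satisfy $\psi$. This proves hardness. Membership is proved in the Technical Appendix.
\end{proof}

All numbers in our reductions are at most $k$, so the lower bounds also hold for unary input.

\section*{Related Work}

\paragraph{Logics for diffusion auctions}
The logics and both completeness theorems are due to \citet{gmp26}, and we know of no other proofs of these theorems. We keep their depth-first evaluation for the PSPACE upper bound. We also keep their plan of simulating each quantifier by one guarded coalition modality, and the friendship graph in Corollary~\ref{cor:rules} is theirs. Our changes are to store the assignment in budgets, to let each guard mention a single variable, and to draw the NP lower bound from the same construction. Their NP upper bound guesses the sequence of actions itself. With binary numbers that sequence can be exponentially long, so our appendix guesses a compressed one.

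\paragraph{Logics of model change}
Recording a QBF assignment through successive updates of a model is a standard technique. PSPACE-hardness of model checking is known for sabotage logic \citep{lr03}, for other operators that change relations \citep{afh15}, and for coalition announcements \citep{adgw21}. More recently, \citet{cgm26} proved PSPACE-completeness for logics in which a player removes or adds edges subject to a cost bound. In these settings an update alters the states or the edges of the model, whereas in the proof of Theorem~\ref{thm:main} only money moves.

\section{Conclusion}

We have given a short proof that model checking $\mathcal{SL}^n$ is PSPACE-complete on finite mechanisms with rules computable in polynomial space. The proof also shows how little of the logic is needed for hardness. Under first-price rules, it suffices to have one active seller, no friendships between buyers, and formulas built from atoms $\ut_\beta\geqslant1$ by Boolean connectives and $\can{S}$. Restricting the social network to trees, or even to stars, therefore does not make verification tractable unless $\mathrm{P}=\mathrm{PSPACE}$.

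\appendix
\section{Technical Appendix}

A shortest strategy can be exponentially long. Under first-price rules, take a seller with budget $2^r$ and a single friend named $\beta$, who has budget $0$ and incentive $1$. The goal $\ut_\beta\geqslant2^r$ then needs $2^r$ actions. We therefore count repeated actions instead of listing them.

\begin{proof}[Proof of membership in Theorem~\ref{thm:np}]
A \emph{transfer} $(s,b)$ is an action in which $s$ makes an offer to $b$, the offer is accepted, and all other sellers skip. Friendships between buyers never change, and a seller's friends and budget change only through her own accepted offers. Hence any feasible action can be replaced by its accepted offers, carried out one at a time as transfers. It is thus enough to consider sequences of transfers.

Given a feasible sequence of transfers, move all repetitions of each transfer to just after its first occurrence. Repetitions create no friendships and first occurrences keep their order, so every offer still goes to a friend. Sellers never receive money, so each seller's total spending, which is unchanged, is at most her initial budget. Hence every transfer remains affordable. The final mechanism is the same, since it depends only on how often each transfer occurs. Repetitions of a transfer with incentive $0$ have no effect, and we delete them.

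The sequence is now described by a list of at most $n|B|$ triples $(s,b,m)$, each standing for $m$ consecutive transfers $(s,b)$. Here $m=1$ if $I(b,s)=0$, and $1\leqslant m\leqslant\Bdg(s)/I(b,s)$ otherwise. In binary this list has polynomial length, and we guess it. For each triple in turn, we check that $(s,b)$ is a feasible transfer and that $s$ still has at least $m\,I(b,s)$. We then move that amount and add the new friendships. By Proposition~\ref{prop:size}, this takes polynomial time.

It remains to evaluate $\varphi\in\mathcal{L}^n$ in the final mechanism. We recursively compute the set of \emph{all} agents at which a formula holds. Atoms take polynomial time by the assumption on the rules. For $\lnot$, $\land$, and $\square$, the set is read off from the sets for the immediate subformulas. For $[\overline{\sigma}:\overline{\beta}]\chi$, neither feasibility nor the successor depends on the current agent. So we return $\Agt$ if the action is infeasible, and otherwise the set for $\chi$ in the successor. Each occurrence of a subformula is visited at most once, on a mechanism of polynomial size. We accept if the set for $\varphi$ contains every seller.
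\end{proof}

\end{document}
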